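# Global Optimality for Point Set Registration with Planar Scenes and Randomly Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares registration of $m$ views of an unknown set of $n$ points is a non-convex problem over rotations. Its usual semidefinite relaxation has been observed to break down when the scene is nearly planar or the views share few points. We show that, for independent Gaussian noise and independent random visibility, neither situation prevents global optimization once the relative rotations are constrained to the convex hull of $SO(3)$.

Suppose that the scene lies in the unit ball, with mean squared distance at least $\alpha$ from every line. Let each view see each point with probability $p$, at noise level $\sigma$. We prove that the strengthened relaxation returns the global minimizer with probability at least $1-1/m$ whenever
$$\frac{p}{1+\sigma^2}\ \ge\ C(\alpha)\left(\frac{\log m}{n}+\sqrt{\frac{\log m}{nm}}\right).$$
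The scene may be exactly planar. For small fixed $\alpha$, large $m$ and $n\ge\log m$, the condition is optimal up to the constant: below it, no estimator reliably recovers all relative rotations to within $90^\circ$ on all such scenes. In contrast, on a planar scene the usual relaxation has a unique solution consisting of rotations with probability at most $2^{1-m}$. We also give a closed-form optimality certificate, and extend the guarantee for the relaxation to non-uniform visibility with well-connected overlaps.

## 1. Introduction

In Point Set Registration (PSR), several partial and noisy views of a point cloud, with known correspondences, must be brought into one coordinate system. Chaudhury *et al.* [3] relaxed the least-squares formulation to a Semidefinite Program (SDP). Iglesias *et al.* [6], following work on rotation averaging [5], derived a closed-form certificate for this SDP and residual bounds under which it succeeds. Their experiments show that the relaxation tolerates a great deal of noise, but much less when the scene is almost planar or much of the data is missing. They conclude that these two effects restrict its use. Both are common: scans often show floors and walls, and most feature tracks are short. We ask whether the restrictions belong to the problem or only to the relaxation.

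Existing guarantees do not answer this. Tightness at sufficiently small noise is known under affine rigidity [15]; see also [2, 4]. Explicit noise levels were obtained by Ling [7, 8], in response to a question of Bandeira *et al.* [1]. If $\lambda_1\le\lambda_2\le\lambda_3$ are the eigenvalues of the scene covariance, the bound of [8] reads
$$\sigma^2\lesssim\lambda_1(\lambda_1/\lambda_3)^4\min(m,\ n/\log m).$$
It requires every point to be visible in every view, and it vanishes for planar scenes.

The usual SDP does not distinguish rotations from reflections. Saunderson *et al.* [13] proposed constraining each relative rotation to $\operatorname{conv}SO(3)$. Olsson *et al.* [11] found this very effective for anisotropic rotation averaging, but gave no tightness guarantee. Mixon *et al.* [9] study the analogous relaxation and its certificates for finite groups. The relaxation we use is therefore not new, and our contribution is its analysis for PSR. The main results are:

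- exactness of the strengthened relaxation for bounded, non-collinear scenes under Gaussian noise and independent visibility, at the threshold in the abstract and regardless of flatness (Theorem 1). Non-uniform visibility is covered through the connectivity of a graph of expected overlaps;
- a closed-form certificate of the same size as that of [6] (Lemma 2), which succeeds down to this threshold when visibility is uniform (Corollary 1.1);
- a matching lower bound on estimating all rotations, for uniform visibility, large $m$ and $n\ge\log m$ (Theorem 2), and a bound showing that the usual relaxation does fail on thin scenes (Theorem 3).

The proof uses the leave-one-out idea of Zhong and Boumal [17], which was applied to complete point sets in [8]. With missing data, removing a view also changes the weights between the remaining views, and a point may be seen only twice. We handle this by comparing global minimizers directly while the noise is gradually switched on.

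### 1.1. Notation

Points are indexed by $i\le n$ and views by $j,l\le m$, where $m\ge2$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Eigenvalues are ordered increasingly. We put $x^{\otimes2}=xx^T$ and $K[g]=\operatorname{tr}(gKg^T)$. The standard basis of $\mathbb R^m$ is $(e_j)$, and $\mathbb 1_V$ is the indicator vector of a set $V$ of views. Finally, $\Pi=I_m-\frac1m\mathbb 1\mathbb 1^T$ and $\Pi_4=\Pi\otimes I_4$.

## 2. Problem Statement

Let $w_{ij}\in\{0,1\}$ indicate whether view $j$ contains an observation $x_{ij}\in\mathbb R^3$ of point $i$. The problem is
$$\min_{y_i,\ t_j,\ R_j\in SO(3)}\ \sum_{i,j}w_{ij}\,|y_i-(R_jx_{ij}+t_j)|^2. \tag{1}$$
Write $g_j=[R_j\ t_j]$, $g=[g_1\cdots g_m]$ and $z_{ij}=(x_{ij};1)$. Let $V_i$ be the set of views that see point $i$, and let $d_i=|V_i|$. Eliminating the $y_i$ leaves
$$F(g)=\sum_{i:\,d_i\ge2}\frac1{d_i}\sum_{\substack{j,l\in V_i\\ j<l}}|g_jz_{ij}-g_lz_{il}|^2 . \tag{2}$$
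Eliminating the translations as well leaves a quadratic form $M[R]$ in $R=[R_1\cdots R_m]$.

### 2.1. Two Relaxations

We compare
$$\begin{aligned}
(\mathrm{SDP})\quad&\min\ \operatorname{tr}(MG)\quad\text{subject to}\quad G\succeq0,\ G_{jj}=I_3,\\
(\mathrm{SDP}_+)\quad&\min\ \operatorname{tr}(MG)\quad\text{subject to}\quad G\succeq0,\ G_{jj}=I_3,\ G_{jl}\in\operatorname{conv}SO(3).
\end{aligned}$$
The first is the relaxation of [3, 6]. Each added constraint in the second is a $4\times4$ linear matrix inequality [12]. We call a relaxation *exact* if its solution is unique and equals $R^TR$ for some $R\in SO(3)^m$. This $R$ then solves (1) globally.

A *lifted* family $g$ has blocks $[R_j\ t_j]$ with any common number of rows and $R_j^TR_j=I_3$. It is *oriented* if $R_j^TR_l\in\operatorname{conv}SO(3)$ for all $j,l$. Factoring $G=R^TR$ shows that $(\mathrm{SDP})$ minimizes $F$ over lifted families and $(\mathrm{SDP}_+)$ minimizes it over oriented ones.

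### 2.2. Noise and Missing Data

The scene consists of arbitrary points $a_i$ with $|a_i|\le1$. We put $b_i=(a_i;1)$ and write $\Sigma$ for the covariance of the scene. The observations are
$$x_{ij}=R_j^{\circ T}(a_i-t_j^\circ)+\xi_{ij},\qquad \xi_{ij}\sim\mathcal N(0,\sigma^2I_3),\qquad w_{ij}\sim\mathrm{Bernoulli}(p_{ij}),$$
with all random variables independent. For some $p,\kappa\in(0,1]$ we assume
$$p_{ij}\le p,\qquad \sum_jp_{ij}\ge\kappa pm\quad\text{for every }i. \tag{3}$$
Thus a view may be blind to whole regions. Visibility is *uniform* if all $p_{ij}=p$, in which case $\kappa=1$.

We measure the expected overlap of two views by
$$\omega_{jl}=\min_{\text{lines }\mathcal L}\ \frac1{np^2}\sum_ip_{ij}p_{il}\operatorname{dist}(a_i,\mathcal L)^2 .$$
Let $\alpha$ be $1/m$ times the second smallest eigenvalue of the graph Laplacian with weights $\omega_{jl}$. Define $\alpha_0$ in the same way, with planes in place of lines. Then $0\le\alpha_0\le\alpha\le1$. For uniform visibility,
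$$\alpha=\lambda_1(\Sigma)+\lambda_2(\Sigma),\qquad\alpha_0=\lambda_1(\Sigma).$$

Replacing $x_{ij}$ by $R_j^\circ x_{ij}+t_j^\circ$ preserves exactness and the law of the noise. When analysing the relaxations, we therefore take the true poses to be $g^\circ=[\iota\cdots\iota]$, where $\iota=[I_3\ 0]$.

## 3. Orientation and Optimality Conditions

This section is deterministic.

### 3.1. The Effect of the Orientation Constraints

A rotation is determined by its action on a plane. A quantitative form of this fact survives the relaxation. Part (a) below is essentially [11, Corollary 1].

**Lemma 1.** *Let $g$ be oriented and let $\Delta=R_j-R_l$.*

*(a) Every symmetric $3\times3$ matrix $N$ satisfies $N[\Delta]\ge\frac12(\lambda_1(N)+\lambda_2(N))\|\Delta\|_F^2$.*

*(b) If $q_i\ge0$ and $\omega=\min_{\mathcal L}\sum_iq_i\operatorname{dist}(a_i,\mathcal L)^2$, the minimum being over lines, then*
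$$\sum_iq_i|(g_j-g_l)b_i|^2\ge\frac\omega4\|g_j-g_l\|_F^2.$$
*With planes in place of lines, (b) holds for every lifted family.*

*Proof.* We have $\Delta^T\Delta=2I-Q-Q^T$, where $Q=R_j^TR_l$. If $Q$ is a rotation by an angle $\phi$, this matrix has eigenvalues $0$, $2-2\cos\phi$ and $2-2\cos\phi$. Hence
$$\Delta^T\Delta\preceq\tfrac12\|\Delta\|_F^2\,I. \tag{4}$$
Both sides are affine in $Q$, so (4) holds on the convex hull. If $v$ is a unit eigenvector for $\lambda_1(N)$, then $N[\Delta]\ge\lambda_2\|\Delta\|_F^2-(\lambda_2-\lambda_1)|\Delta v|^2$. With (4), this gives (a).

For (b), assume $\omega>0$. Let $\bar a$ and $N$ be the weighted centroid and scatter matrix, and let $t=t_j-t_l$. The left side equals $N[\Delta]+(\sum_i q_i)|\Delta\bar a+t|^2$. Since $\omega=\lambda_1(N)+\lambda_2(N)\le\sum_i q_i$, it is at least $\omega(\frac12\|\Delta\|_F^2+|\Delta\bar a+t|^2)$. By (4), $|t|^2\le2|\Delta\bar a+t|^2+\|\Delta\|_F^2$, and (b) follows.

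For planes, $\omega=\lambda_1(N)$. We then use $N[\Delta]\ge\omega\|\Delta\|_F^2$ and $|t|^2\le2|\Delta\bar a+t|^2+2\|\Delta\|_F^2$. ∎

### 3.2. A Closed-Form Certificate

A *cost matrix* $K$ is the symmetric $4m\times4m$ matrix of the form (2), with arbitrary symmetric matrices added to the upper left $3\times3$ corners of its diagonal blocks. Then $F(g)-K[g]$ is constant on lifted families, and $K$ annihilates $\mathbb 1\otimes(0,0,0,1)^T$. We allow $F$ and $K$ to be rescaled by a common positive factor.

Let $g^*\in SE(3)^m$ be a stationary point of $F$. Let $A$ be the block diagonal matrix of the $4\times4$ homogeneous forms of the $g_j^*$, so that $g^*=g^\circ A$. Stationarity says that block $j$ of $g^*KA^T$ equals $[\Lambda_j\ 0]$, with $\Lambda_j$ symmetric. Put
$$S=AKA^T-\operatorname{blkdiag}(\Lambda_j\oplus0).$$
Then $S(\mathbb 1\otimes I_4)=0$. If $g$ is lifted or oriented, so is $\hat g=gA^{-1}$, and
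$$F(g)-F(g^*)=S[\hat g]. \tag{5}$$

Minimizing the form $S$ over translations gives a $3m\times3m$ matrix $\tilde M$. Its off-diagonal blocks are $R_j^*M_{jl}R_l^{*T}$ and its block rows sum to zero. The certificate of [6] is $\tilde M\succeq0$. We modify it by setting
$$N=\frac1{m-1}\sum_j\tilde M_{jj},\qquad M_+=\tilde M-\Pi\otimes\Big(N-\frac{\lambda_1(N)+\lambda_2(N)}2I_3\Big). \tag{6}$$

**Lemma 2.** *If $g^*$ is stationary and $M_+\succeq0$, then $g^*$ is a global minimizer. If also $\operatorname{rank}M_+=3m-3$, then $(\mathrm{SDP}_+)$ is exact.*

*Proof.* Let $N'$ be the matrix in parentheses, and let $\hat R$ be the rotational part of an oriented $\hat g$. Lemma 1(a) gives
$$(\Pi\otimes N')[\hat R]=\frac1m\sum_{j<l}N'[\hat R_j-\hat R_l]\ge0 .$$
So $S[\hat g]\ge\tilde M[\hat R]\ge M_+[\hat R]\ge0$. Under the rank condition, equality forces all $\hat R_j$ to coincide, which means $R^TR=R^{*T}R^*$. ∎

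### 3.3. Sufficient Conditions for Exactness

A rigid motion $\Phi=(Q,t)$ acts on $SE(3)^m$ by $(\Phi g)_j=[QR_j\ \ Qt_j+t]$. The action preserves Frobenius distances and $K[g]$, and $(\Phi g)K=QgK$. Define
$$\operatorname{dist}(f,g)=\min_\Phi\|f-\Phi g\|_F,\qquad \mu(g,K)=\max_j\max\big(\|g_j-\iota\|_F,\ \|(gK)_j\|_F\big).$$
Taking for $\Phi$ the block of $g$ closest to the mean block gives
$$\operatorname{dist}(g,g^\circ)^2\le2\|g\Pi_4\|_F^2. \tag{7}$$
We say that a symmetric matrix $K_0$ has *stiffness* $\gamma$ if $K_0(\mathbb 1\otimes I_4)=0$ and $K_0[g]\ge\gamma\|g\Pi_4\|_F^2$ for every oriented $g$.

**Lemma 3.** *Let $K_0$ have stiffness $\gamma\in(0,1]$ and norm at most $2$. Let $K$ be a cost matrix with $\|K-K_0\|\le\varepsilon\le\gamma/200$.*

*(a) Every global minimizer $g$ satisfies $\operatorname{dist}(g,g^\circ)\le8\varepsilon\sqrt m/\gamma$.*

*(b) If $g^*$ is stationary and $\mu(g^*,K)\le\gamma/200$, then $\|S-K_0\|\le\gamma/20$, $(\mathrm{SDP}_+)$ is exact with solution $R^{*T}R^*$, and*
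$$K[g]-K[g^*]\ge\tfrac\gamma4\operatorname{dist}(g,g^*)^2\quad\text{for all }g\in SE(3)^m. \tag{8}$$
*If the stiffness inequality holds for all lifted families, then in (b) $(\mathrm{SDP})$ is exact too.*

*Proof.* (a) Move $g$ so that $x=\|g-g^\circ\|_F$ equals the distance. Since $g^\circ K_0=0$ and $\|g^\circ\|_F^2=3m$, (7) gives
$$0\ge K[g]-K[g^\circ]\ge(\gamma/2-\varepsilon)x^2-2\varepsilon\sqrt{3m}\,x .$$

(b) We have $\|A-I\|\le\mu$ and $\|K\|\le3$. Hence $\|AKA^T-K\|\le7\mu$ and $\|\Lambda_j\|\le2\mu$, so $\|S-K_0\|\le\gamma/20$. Both $S$ and $K_0$ annihilate $\mathbb 1\otimes I_4$. Therefore $S[\hat g]\ge\frac{19}{20}\gamma\|\hat g\Pi_4\|_F^2$ whenever the stiffness inequality applies to $\hat g$. By (5) this proves exactness. Inequality (8) follows from (7) and $\operatorname{dist}(g,g^*)\le\|A\|\operatorname{dist}(\hat g,g^\circ)$. ∎

This already has a consequence for deterministic visibility patterns.

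**Proposition 1.** *Fix the scene and the $w_{ij}$, and join two views if they share three non-collinear points. If the resulting graph is connected, then $(\mathrm{SDP}_+)$ is exact for all sufficiently small errors $\xi_{ij}$.*

*Proof.* By (2) and Lemma 1(b), the noise-free matrix $K_0$, scaled to norm one, has positive stiffness. As the errors tend to zero, $K\to K_0$. By Lemma 3(a), suitable global minimizers tend to $g^\circ$. Thus $\mu\to0$, and Lemma 3(b) applies. ∎

## 4. Spectral Analysis of the Cost Matrix

We return to the random model. Fix a failure probability $\beta\in(0,\frac12]$ and define
$$\ell=\log\frac m\beta,\qquad\tau^2=1+\sigma^2,\qquad \eta^2=\ell\Big(\frac{\tau^2}{pn}+\frac{\tau^4}{p^2nm}\Big). \tag{9}$$
In Sections 4 and 5, $c$ and $C$ denote positive constants that depend only on $\kappa$, and we assume $\eta\le c$. We also use
$$D=\max(1,pm),\quad q=\min(1,pm),\quad\theta=npq=\frac{np^2m}D,\quad U=\tau^2\Big(1+\frac{\tau^2}D\Big),\quad B=\frac U\eta .$$
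Roughly, $D$ is the length of a track and $\theta$ is the number of points that a view shares with the others. Since $D\le pm+\tau^2$,
$$U\ell\le2\eta^2\theta. \tag{10}$$

### 4.1. Decoupling into Mean and Fluctuation

We scale the noise by $s\in[-1,1]$. Put $\nu_{ij}=(s\xi_{ij};0)$, $z_{ij}=b_i+\nu_{ij}$ and $u_i=\sum_{j\in V_i}e_j\otimes z_{ij}$. We choose the cost matrix
$$K(s)=\sum_{i:\,d_i\ge2}\Big[\sum_{j\in V_i}e_j^{\otimes2}\otimes\Big(z_{ij}^{\otimes2}-\big(1-\tfrac1{d_i}\big)\nu_{ij}^{\otimes2}\Big)-\frac{u_i^{\otimes2}}{d_i}\Big]. \tag{11}$$
The subtracted noise terms make $\bar K=\mathbb EK(s)$ independent of $s$.

**Lemma 4.** *The matrix $\bar K/\theta$ has norm at most $2$ and stiffness $\alpha/12$. With $\alpha_0$ in place of $\alpha$, the stiffness inequality holds for all lifted families.*

*Proof.* Take $s=0$. Then $K(0)$ is positive semidefinite and is dominated by the first term in (11). The norm bound follows from $|b_i|^2\le2$ and $\mathbb P(w_{ij}=1,d_i\ge2)\le pq$.

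For $j\ne l$, Jensen's inequality gives $\mathbb E[w_{ij}w_{il}/d_i]\ge p_{ij}p_{il}/(2+pm)\ge p_{ij}p_{il}/(3D)$. By (2) and Lemma 1(b),
$$\bar K[g]\ge\frac{np^2}{12D}\sum_{j<l}\omega_{jl}\|g_j-g_l\|_F^2\ge\frac{\theta\alpha}{12}\|g\Pi_4\|_F^2 .$$
The proof for $\alpha_0$ is the same. ∎

### 4.2. Probabilistic Estimates

We use the matrix Bernstein inequality in the following form. Here $|X|=(X^2)^{1/2}$.

**Lemma 5.** *Let $X_i$ be independent symmetric matrices of size at most $17m^2$. Suppose that $\sum_i\|\mathbb E|X_i|^k\|\le k!\,vL^{k-2}$ for all integers $k\ge2$. Then, with probability at least $1-e^{-4\ell}$,*
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le C\big(\sqrt{v\ell}+L\ell\big).$$
*The same holds in Frobenius norm for arbitrary matrices with at most $16m^2$ entries, if $\sum_i\mathbb E\|X_i\|_F^k\le k!\,vL^{k-2}$.*

*Proof.* For independent symmetric $Z_i$ and $\lambda>0$, [16, Theorem 3.6] states that
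$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Z_i\big)\ge x\Big)\le e^{-\lambda x}\operatorname{tr}\exp\sum\log\mathbb Ee^{\lambda Z_i}.$$
Apply this to the matrices $\pm X_i$ together with the constant matrix $\mp\sum\mathbb EX_i$. Since $\log Y\preceq Y-I$, the sum of logarithms is at most $2\lambda^2vI$ for $\lambda\le1/(2L)$. Now optimize over $\lambda$. For the last claim, vectorize each $X_i$ and use its symmetric dilation. ∎

We call $v$ the *variance* and $L$ the *scale*. By (10),
$$\text{variance }C\theta U\text{ and scale }CB\text{ give a deviation of at most }C\eta\theta. \tag{12}$$
Note that $B\ge\tau^2\ge1$. Three elementary estimates supply the moments we need.

**Track lengths.** Let $d$ count the views that see point $i$, after one or two specified views are discarded. For $k\in\{0,1,2\}$,
$$\mathbb P\Big(1\le d<\frac{\kappa D}8\Big)\le qe^{-cD},\qquad\mathbb E\big[1_{d\ge1}\,d^{-k}\big]\le\frac{Cq}{D^k},\qquad\mathbb E(1+d)^{-k}\le\frac C{D^k}. \tag{13}$$
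If $D\le8/\kappa$, the first event is empty and the rest follows from $\mathbb P(d\ge1)\le q$. Otherwise $q=1$ and $\mathbb Ed\ge\kappa D-2\ge\frac34\kappa D$, so Chernoff's bound applies.

**Noise.** Put $r_{ij}=2+|\xi_{ij}|$, which bounds both $|z_{ij}|$ and $|\nu_{ij}|$. For a fixed set $V$ of $d\ge1$ views, let $\rho^2$ and $\bar z$ be the averages of $r_{il}^2$ and $z_{il}$ over $l\in V$. Gaussian moments, Jensen's inequality and independence give
$$\mathbb E\rho^{2k}\le\mathbb Er_{il}^{2k}\le k!(C\tau^2)^k,\quad\mathbb E(\rho^2-\mathbb E\rho^2)^4\le\frac{C\tau^8}{d^2},\quad\mathbb E|\bar z|^4\le C\Big(1+\frac{\tau^2}d\Big)^2. \tag{14}$$
Mixed moments will be bounded by Cauchy–Schwarz, using $\sqrt{(2k)!}\le2^kk!$.

**Exchangeability.** Let $u=\sum_{l\in V}e_l\otimes z_{il}$, and let $\varphi\ge0$ be a symmetric function of $(\xi_{il})_{l\in V}$. Then
$$\mathbb E[\varphi\,u^{\otimes2}]\preceq2\,\mathbb E\big[\varphi\,(\rho^2+d|\bar z|^2)\big]\ \operatorname{diag}(\mathbb 1_V)\otimes I_4. \tag{15}$$
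Indeed, on the blocks in $V$, symmetry makes the left side equal to $(I-J)\otimes Y+J\otimes Y'$, where $J=\mathbb 1_V^{\otimes2}/d$ and $Y,Y'\succeq0$. Here $\operatorname{tr}Y'=d\,\mathbb E[\varphi|\bar z|^2]$ and $(d-1)\operatorname{tr}Y\le d\,\mathbb E[\varphi\rho^2]$. The first term is absent if $d=1$.

### 4.3. Spectral Analysis of the Fluctuation

Let $K^j(s)$ be the matrix (11) for the data without view $j$. Its $j$th block row and column vanish.

**Lemma 6.** *With probability at least $1-3(m+1)^2e^{-4\ell}$, for all $s,s'\in[0,1]$ and all $j$,*
$$\|K(s)-\bar K\|\le C\eta\theta,\qquad\|K^j(s)-\mathbb EK^j(s)\|\le C\eta\theta,\qquad\|K(s)-K(s')\|\le C\eta\theta|s-s'|.$$

*Proof.* The matrices are quadratic polynomials in $s$. It therefore suffices to prove the first two bounds for $s\in\{-1,0,1\}$.

In block $l$ of the first term in (11), summand $i$ has norm at most $Cw_{il}1_{d_i\ge2}(r_{il}+r_{il}^2/d_i)$. By (13) and (14), its $k$th moment is at most $Cpq\,k!\,U(C\tau^2)^{k-2}$. So (12) applies to each of the $m$ blocks.

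For the second term, let $X_i=1_{d_i\ge2}u_i^{\otimes2}/d_i$. Then $X_i^k\preceq\rho^{2k-2}X_i$, with $\rho$ taken over $V_i$. By (14) and (15),
$$\mathbb E[X_i^k\mid V_i]\preceq k!(C\tau^2)^{k-1}\,1_{d_i\ge2}\,(1+\tau^2/d_i)\ \operatorname{diag}(\mathbb 1_{V_i})\otimes I_4 .$$
Averaging each diagonal entry with (13) gives $\|\mathbb EX_i^k\|\le Cpq\,k!\,U(C\tau^2)^{k-2}$. So (12) applies again.

The same proof works for each $K^j$, because (13) allows two views to be discarded. ∎

## 5. A Leave-One-Out Analysis

Lemmas 3(a), 4 and 6 show that a global minimizer is accurate on average. Lemma 3(b) requires control of every single view, even when the noise is much larger than the scene.

### 5.1. Removing One View

Put $H^j(s)=K(s)-K^j(s)$. For $\delta\in(0,1]$, define the compact set
$$\mathcal N_j=\{f\in SE(3)^m:\ f_j=\iota,\ \ \|f-g^\circ\|_F\le\delta\sqrt m,\ \ \text{all translations have length at most }1\}.$$

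**Lemma 7.** *Fix $j$ and $s\in[0,1]$. Then $\mathbb EH^j(s)\succeq0$. If $f\in\mathcal N_j$ is a measurable function of the visibility and noise of the views other than $j$, then with probability at least $1-4e^{-4\ell}$,*
$$\|fH^j(s)\|_F\le C(\eta+\delta)\theta .$$

*Proof.* In this proof, $V_i$, $d_i$, $u_i$ and $\rho_i$ refer to the views other than $j$, and terms with $d_i=0$ are taken to be zero. We write $\mathbb E'$ for expectation conditional on those views. Put $h_i=u_i/d_i$ and $\psi_i=\rho_i/\sqrt{d_i}$. Then $|h_i|\le\psi_i$ and $|fh_i|\le2\rho_i$.

Adding one vector to $d$ others increases their sum of squared deviations by $d/(d+1)$ times its squared distance from their mean. Hence $H:=H^j(s)=\sum_iH_i$, where
$$H_i=\frac{w_{ij}d_i}{d_i+1}\Big[(e_j\otimes z_{ij}-h_i)^{\otimes2}-(e_j\otimes\nu_{ij})^{\otimes2}-\frac1{d_i^2}\sum_{l\in V_i}(e_l\otimes\nu_{il})^{\otimes2}\Big]. \tag{16}$$
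The terms quadratic in $\nu_{ij}$ cancel. Expanding the rest gives, for every $f\in\mathcal N_j$,
$$\|fH_i\|_F\le Cw_{ij}(1+\psi_i+|fh_i|)(r_{ij}+\psi_i)\le Cw_{ij}(r_{ij}^2+\rho_i^2). \tag{17}$$

Let $\chi_i$ be the indicator of the event $\rho_i^2+D\psi_i^2\le B$, which depends only on the other views. We split $fH$ into four terms:
$$\begin{aligned}
fH={}&f\sum_i\big((1-\chi_i)H_i-\mathbb E[(1-\chi_i)H_i]\big)+f\sum_i\big(\chi_i\mathbb E'H_i-\mathbb E[\chi_iH_i]\big)\\
&+\sum_i\chi_if(H_i-\mathbb E'H_i)+f\,\mathbb EH .
\end{aligned}$$

*Term 1: exceptional points.* We claim that
$$\mathbb P(d_i\ge1,\ \chi_i=0)\le\frac{Cq\tau^4}{B^2D^2}=\frac{Cq\eta^2}{(D+\tau^2)^2}. \tag{18}$$
Condition on a nonempty $V_i$. If $d_i\ge\kappa D/8$, then $\chi_i=0$ forces $\rho_i^2>\kappa B/9$. This level is at least twice the mean of $\rho_i^2$, because $B\ge\tau^2/\eta$. By (14), the conditional probability is at most $C\tau^8/(D^2B^4)\le C\tau^4/(D^2B^2)$. If $d_i<\kappa D/8$, Markov's inequality bounds the conditional probability by $C\tau^4D^2/B^2$, and this case has probability at most $qe^{-cD}$. This proves (18).

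Let $\Xi_i=w_{ij}(1-\chi_i)(r_{ij}^2+\rho_i^2)$. The factor $w_{ij}$ is independent of the others. By (14), (18) and Cauchy–Schwarz,
$$\sum_i\mathbb E\,\Xi_i^k\le k!(C\tau^2)^k\frac{\eta\theta}{D+\tau^2}\qquad(k\ge1).$$
So $\sum_i\Xi_i$ has mean at most $C\eta\theta$, and (12) applies to it. Since (17) holds for all $f\in\mathcal N_j$, Term 1 has norm at most $C\sum_i(\Xi_i+\mathbb E\Xi_i)\le C\eta\theta$.

*Term 2: the conditional mean.* Let $T$ be diagonal, equal to $1$ on block $j$ and to $\sqrt m$ elsewhere. Then $\|fT^{-1}\|_F^2\le7$. It thus suffices to bound $\|\sum_i(W_i-\mathbb EW_i)\|_F$, where $W_i=\chi_iT\,\mathbb E'H_i$. These matrices are independent.

The matrix $\mathbb E'H_i$ is obtained from (16) by replacing $w_{ij}$ with $p_{ij}$ and $\nu_{ij}$ with $0$. Therefore
$$\|W_i\|_F\le Cp\chi_i(1+\sqrt m\,\psi_i)(1+\psi_i).$$
Since $p\sqrt m\le\sqrt D$, this is at most $CB$. By (13) and (14),
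$$\sum_i\mathbb E\|W_i\|_F^2\le Cp\sum_i\mathbb E\big[1_{d_i\ge1}(1+D\psi_i^2)(1+\psi_i^2)\big]\le C\theta U .$$
By (12), Term 2 has norm at most $C\eta\theta$.

*Term 3: the fluctuation of view $j$.* Conditionally on the other views, the matrices $\chi_ifH_i$ are independent. When $\chi_i=1$, both $1+\psi_i+|fh_i|$ and $\tau+\psi_i$ are at most $C\sqrt B$. By (17), Lemma 5 applies conditionally, in Frobenius norm, with scale $CB$ and variance
$$v'=Cp\sum_i\chi_i(\tau^2+\psi_i^2)(1+\psi_i^2+|fh_i|^2).$$
We bound $v'$ uniformly in $f$. Since $\|f\|_F^2\le4m$, we have $v'\le C\|\sum_iY_i\|$, where
$$Y_i=p\chi_i(\tau^2+\psi_i^2)\big((1+\psi_i^2)I+m\,h_i^{\otimes2}\big).$$
The $Y_i$ are independent and satisfy $0\preceq Y_i\preceq CB^2I$.

By (13) and (14), the scalar part of $Y_i$ has mean at most $CpqU$. For the other part, (14) and (15) give
$$\mathbb E\big[(\tau^2+\psi_i^2)h_i^{\otimes2}\mid V_i\big]\preceq\frac{C\tau^2}{d_i}\Big(1+\frac{\tau^2}{d_i}\Big)\operatorname{diag}(\mathbb 1_{V_i})\otimes I_4 .$$
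By the last bound in (13), each diagonal entry on the right has mean at most $CpU/D$. Since $pm/D=q$, we conclude that $\sum_i\|\mathbb EY_i\|\le C\theta U$.

Lemma 5 now applies to the $Y_i$, with variance $CB^2\theta U$ and scale $CB^2$. By (10), $B^2\ell\le2\theta U$, so it gives $v'\le C\theta U$. This event depends only on the other views. On it, (12) bounds Term 3 by $C\eta\theta$.

*Term 4: the mean.* Averaging (16) over the noise gives
$$\mathbb EH=\sum_i\mathbb E\Big[\frac{w_{ij}d_i}{d_i+1}\Big(e_j-\frac{\mathbb 1_{V_i}}{d_i}\Big)^{\otimes2}\Big]\otimes b_i^{\otimes2}.$$
Thus $\mathbb EH\succeq0$ and $g^\circ\mathbb EH=0$. For $l\ne j$, both $\|(\mathbb EH)_{lj}\|$ and $\sum_{l'\ne j}\|(\mathbb EH)_{ll'}\|$ are at most
$$2\sum_i\mathbb E\frac{w_{ij}w_{il}}{d_i+1}\le\frac{Cnp^2}D=\frac{C\theta}m .$$
So the submatrix formed by the block rows $l\ne j$ has norm at most $C\theta/\sqrt m$. Since block $j$ of $f-g^\circ$ vanishes, $\|f\,\mathbb EH\|_F\le C\delta\theta$.

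Lemma 5 was used four times, which gives the stated probability. ∎

### 5.2. Global Optimality

**Theorem 1.** *Consider the model of Section 2.2, with $\eta$ as in (9). There are constants $c,C>0$, depending only on $\kappa$, with the following property. If*
$$\eta\le c\,\alpha^3,$$
*then with probability at least $1-\beta$, $(\mathrm{SDP}_+)$ is exact and its solution satisfies*
$$\max_{j,l}\|G_{jl}-R_j^{\circ T}R_l^\circ\|\le C\eta/\alpha^2 .$$
*The same holds for $(\mathrm{SDP})$ with $\alpha_0$ in place of $\alpha$.*

*Proof.* Divide $F$ and all its matrices by $\theta$. Put $\gamma=\alpha/12$, let $\varepsilon=C\eta$ be the bound from Lemma 6, and put $\delta=8\varepsilon/\gamma$. By taking $c$ small, we can make $\delta/\gamma^2$ smaller than any prescribed constant. In particular, $\delta\le1$ and $\varepsilon\le\gamma/200$.

For each $j$ and each $s\in\{0,\frac1m,\dots,1\}$, let $f^{j,s}$ be the lexicographically first minimizer of $K^j(s)[\cdot]$ on $\mathcal N_j$. It does not depend on view $j$. We work on the event that Lemma 6 holds and that Lemma 7 holds for every $f^{j,s}$. The complement has probability at most $7(m+1)^2e^{-4\ell}\le\beta$. On this event,
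$$H^j(s)\succeq-2\varepsilon I,\qquad\|f^{j,s}H^j(s)\|_F\le C\delta . \tag{19}$$

Call $g$ *admissible at $s$* if it minimizes $K(s)[\cdot]$ on $SE(3)^m$ and $\|g-g^\circ\|_F\le\delta\sqrt m$. Such a $g$ exists for every $s\in[0,1]$, by Lemmas 3(a) and 4.

We need one comparison. Suppose that $f$ and $g$ are both within $\delta\sqrt m$ of $g^\circ$, and that $x=\operatorname{dist}(f,g)=\|g-\Phi f\|_F$. Then
$$\sqrt m\,\|\Phi\iota-\iota\|_F=\|\Phi g^\circ-g^\circ\|_F\le2\delta\sqrt m+x.$$
Hence, for every $j$ and every $K=K(s)$,
$$\|g_j-\iota\|_F\le\|f_j-\iota\|_F+2\delta+2x,\qquad\|(gK)_j\|_F\le\|(fK)_j\|_F+3x. \tag{20}$$

We prove by induction along the grid that some admissible $g$ satisfies
$$\mu(g,K(s))\le C_1\delta/\gamma, \tag{21}$$
where $C_1$ is the constant obtained in Step 2 below. For small $c$, the right side is at most $\gamma/400$. At $s=0$, take $g=g^\circ$. Now suppose that (21) holds for $g$ at $s$, and let $g'$ be admissible at $s'=s+\frac1m$.

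*Step 1: a weaker bound persists.* Write $x=\operatorname{dist}(g',g)=\|g'-\Phi g\|_F$ and $E=K(s)-K(s')$. We use (8) at $s$, the optimality of $g'$ at $s'$, and $\|g'\|_F\le3\sqrt m$. These give
$$\tfrac\gamma4x^2\le K(s)[g']-K(s)[\Phi g]\le E[g']-E[\Phi g]\le\frac\varepsilon m\,x\,(6\sqrt m+x).$$
Thus $x\le4\delta$. By (20) and $\|g'E\|_F\le3\varepsilon$,
$$\mu(g',K(s'))\le\gamma/400+C\delta\le\gamma/200 .$$
So (8) holds at $s'$, with $g^*=g'$.

*Step 2: the bound improves.* All matrices are now evaluated at $s'$. Fix $j$ and let $f=f^{j,s'}$. Replacing block $j$ of $g'$ by $\iota$ gives an element of $\mathcal N_j$ and does not change $K^j[g']$. Therefore $K^j[f]\le K^j[\Phi g']$ for every $\Phi$.

Choose $\Phi$ so that $\Delta=\Phi g'-f$ has Frobenius norm $x=\operatorname{dist}(f,g')$. By (8) and (19),
$$\tfrac\gamma4x^2\le K[f]-K[\Phi g']\le H^j[f]-H^j[f+\Delta]\le2\|fH^j\|_F\,x+2\varepsilon x^2 .$$
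Thus $x\le C\delta/\gamma$. We also have $f_j=\iota$ and $(fK)_j=(fH^j)_j$. So (19) and (20) bound both $\|g'_j-\iota\|_F$ and $\|(g'K)_j\|_F$ by $C_1\delta/\gamma$. The constant $C_1$ does not depend on the bound at the previous grid point. Since $j$ was arbitrary, (21) holds at $s'$.

At $s=1$, Lemma 3(b) gives exactness and (21) gives the error bound. For $(\mathrm{SDP})$, repeat the proof with $\gamma=\alpha_0/12$, using the last statements of Lemmas 3 and 4. ∎

**Uniform visibility case.** Here the minimizer can also be verified without solving an SDP.

**Corollary 1.1 (Uniform Visibility).** *Let the scene be centered and contained in the unit ball, with $\alpha=\lambda_1(\Sigma)+\lambda_2(\Sigma)>0$. There is an absolute constant $C$ such that, if visibility is uniform and*
$$\frac p{1+\sigma^2}\ge\frac C{\alpha^6}\left(\frac{\log(m/\beta)}n+\sqrt{\frac{\log(m/\beta)}{nm}}\right), \tag{22}$$
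*then with probability at least $1-\beta$, $(\mathrm{SDP}_+)$ is exact and, at the global minimizer, $M_+\succeq0$ with rank $3m-3$.*

*Proof.* Condition (22) implies $\eta\le c\alpha^3$. We have $\bar K=\theta'\,\Pi\otimes(\Sigma\oplus1)$, where $\theta'=nm\,\mathbb E[w_{i1}w_{i2}/d_i]\ge\theta/3$. Rescale so that $\theta'=1$. The proof of Theorem 1 and Lemma 3(b) then give $\|S-\bar K\|\le\varepsilon_0:=\alpha/80$.

Both matrices vanish on the kernel of $\Pi_4$. On its range, the translation block of $S$ is at least $(1-\varepsilon_0)I$ and the mixed block has norm at most $\varepsilon_0$. Taking the Schur complement gives $\|\tilde M-\Pi\otimes\Sigma\|\le2\varepsilon_0$, and hence $\|N-\Sigma\|\le4\varepsilon_0$. By (6) and Weyl's inequality,
$$M_+\succeq(\alpha/2-10\varepsilon_0)\,\Pi\otimes I_3=\tfrac38\alpha\,\Pi\otimes I_3 .$$
Since $M_+(\mathbb 1\otimes I_3)=0$, the rank is $3m-3$. ∎

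### 5.3. Interpretation

The two halves of Theorem 1 differ in one geometric requirement. The guarantee for $(\mathrm{SDP})$ asks that overlaps stay away from planes, and the guarantee for $(\mathrm{SDP}_+)$ only that they stay away from lines. For example, spread points evenly over the four walls of a room, and let each of four equal groups of views see a different pair of adjacent walls. Then $\alpha_0=0$, whereas $\alpha$ is bounded below independently of $m$ and $n$.

For fixed $\alpha$ and $\beta$, noise and missing data enter (22) only through $p/(1+\sigma^2)$. At one extreme, let $\sigma\le1$ and $n\gg m\log m$. It then suffices that each view share on the order of $\log m$ points with all other views together. For large $m$, most pairs of views then have no point in common.

At the other extreme, let $p=1$. Then $1+\sigma^2$ may be of order $\min(n/\log m,\sqrt{nm/\log m})$. For bounded, well-conditioned scenes with $n\gg m\log m$, this improves on [8] even for the usual relaxation.

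## 6. Lower Bounds

We use Fano's inequality in the following form. If the events $E_1,\dots,E_m$ are disjoint and $\mathrm{KL}(P_j\|P_0)\le\mathcal I$ for every $j$, then
$$\min_jP_j(E_j)\le\frac{\mathcal I+\log2}{\log m}. \tag{23}$$
To see this, choose $j$ with $P_0(E_j)\le1/m$ and apply the data processing inequality to the indicator of $E_j$.

### 6.1. A Limit for All Estimators

The next proof embeds a two-component Gaussian mixture in PSR. For complete data, the recovery threshold of that mixture is due to Ndaoud [10]. The low-noise case is the classical isolated vertex obstruction for random intersection graphs [14].

**Theorem 2.** *There are absolute constants $c,\alpha_*,m_0>0$ with the following property. Let visibility be uniform, $m\ge m_0$, $n\ge\log m$ and*
$$\frac p{1+\sigma^2}\le c\left(\frac{\log m}n+\sqrt{\frac{\log m}{nm}}\right).$$
*For every estimator of the relative rotations, there are poses and a centered planar scene in the unit ball, with $\alpha\ge\alpha_*$, for which some estimate is wrong by at least $90^\circ$ with probability at least $3/4$.*

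*Proof.* Let $o_i$ cycle through three horizontal vectors of length $\frac12$, at angles $0^\circ$, $60^\circ$ and $120^\circ$. For signs $v_i$ and $s_j$, take
$$a_i=v_io_i,\qquad R_j^\circ=\operatorname{diag}(s_j,s_j,1),\qquad t_j^\circ=0,$$
so that $x_{ij}=s_jv_io_i+\xi_{ij}$. Any three consecutive points form one of finitely many non-degenerate triangles, so $\alpha\ge\alpha_*$. Centering the scene keeps it in the unit ball and changes only the translations.

An estimator succeeds, in the sense that all its errors are below $90^\circ$, only if it identifies all products $s_js_l$. It suffices to bound the success probability by $\frac14$ for randomly chosen signs. We take the $v_i$ independent and uniform. For $c\le\frac12$, the hypothesis gives
$$\min\big(pn/\tau^2,\ p^2nm/\tau^4\big)\le2c\log m. \tag{24}$$

*Case $\sigma\ge1$.* Let $P_0$ be the law of the data when all $s_l=1$, and $P_j$ its law when only $s_j=-1$. Condition on the visibility and on the views other than $j$, which have the same law under both.

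If $d$ of these views see point $i$, the posterior mean of $v_i$ is $\mu_i=\tanh Z$, where $v_iZ\sim\mathcal N(\zeta,\zeta)$ and $\zeta=d/(4\sigma^2)$. Therefore
$$\mathbb E\mu_i^2\le\mathbb E\min(1,\zeta+\zeta^2)\le\min(1,pm/\sigma^2).$$
The two conditional densities of $x_{ij}$ are $\varphi\,(1\pm\mu_iT)$. Here $\varphi$ is the density of the equal mixture of $\mathcal N(\pm o_i,\sigma^2I)$, and $T(x)=\tanh(o_i^Tx/\sigma^2)$. Since $T$ is odd and $\varphi$ is even, their divergence is
$$\int2\mu_iT\operatorname{artanh}(\mu_iT)\,\varphi\ \le\ \mu_i^2\int2T\operatorname{artanh}(T)\,\varphi=\frac{\mu_i^2}{2\sigma^2}.$$
The inequality uses the convexity of $\operatorname{artanh}$ on $[0,1)$. The last integral is the divergence between the two Gaussians.

Summing over the points seen by view $j$ and using (24) gives
$$\mathrm{KL}(P_j\|P_0)\le\min(pn/\sigma^2,\ p^2nm/\sigma^4)\le8c\log m .$$
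The success events for $P_1,\dots,P_m$ are disjoint, so (23) proves the claim.

*Case $\sigma<1$.* Take the $s_j$ independent and uniform as well. Here $p\le4c\le\frac12$ for small $c$. A given point is seen by a given view and by at least one other with probability $\pi_0=p(1-(1-p)^{m-1})$. By (24), $n\pi_0\le8c\log m$.

Let $Z$ count the views that share no point. Then $\mathbb EZ=m(1-\pi_0)^n\ge m^{1-16c}$. Two given views are both counted with probability
$$(1-2\pi_0+p^2)^n\le(1-\pi_0)^{2n}\exp\big(8np^2(1-p)^{m-1}\big).$$
Since $p(1-p)^{m-1}\le\min(p,1/m)$, the exponent is at most $64c\log m/m$. By Chebyshev's inequality, $Z\ge4$ with probability at least $\frac78$ when $c$ is small and $m_0$ is large.

For an isolated view, flipping $s_j$ together with the $v_i$ of its points leaves the data unchanged. On the event $Z\ge4$, the success probability is therefore at most $\frac18$. Overall it is at most $\frac14$. ∎

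### 6.2. A Limit for the Usual Relaxation

**Theorem 3.** *Consider the model of Section 2.2. For every planar scene, $(\mathrm{SDP})$ is exact with probability at most $2^{1-m}$. For every scene, if visibility is uniform, $\sigma>0$ and $m\ge3$, then*
$$\mathbb P\big((\mathrm{SDP})\text{ is exact}\big)\le\frac{2pn\lambda_1(\Sigma)/\sigma^2+\log2}{\log m}.$$

*Proof.* Take the true poses to be $g^\circ$. For $s\in\{\pm1\}^m$, reflect the observations of every view with $s_j=-1$ in the best-fitting plane of the scene. Let $P_s$ be the law of the resulting data, and let $E_s$ be the image of the event that $(\mathrm{SDP})$ is exact. Then $P_s(E_s)$ is the probability in question, for every $s$.

The reflections conjugate $M$ by a block diagonal orthogonal matrix whose blocks have determinants $s_j$. This conjugation preserves the feasible set of $(\mathrm{SDP})$. On $E_s$, the solution is therefore unique and has $\det G_{jl}=s_js_l$. So $E_s$ and $E_{s'}$ are disjoint unless $s'=\pm s$.

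For a planar scene, all $P_s$ coincide, which proves the first claim. In general, reflecting one view moves the mean of each of its observations by twice the distance to the plane. Under uniform visibility, the divergence from the original law is $2pn\lambda_1(\Sigma)/\sigma^2$. Now apply (23). ∎

For large $m$, the usual relaxation thus needs $\sigma^2\lesssim\lambda_1(\Sigma)\,pn/\log m$ to be exact with constant probability. This accounts for the loss of noise tolerance on flat scenes reported in [6]. Condition (22) contains no such factor.

## 7. Conclusions

Under independent Gaussian noise and uniform random visibility, flatness and sparse overlap do not prevent the globally optimal registration of a bounded, non-collinear scene. One semidefinite program is exact, and one closed-form eigenvalue test certifies its solution. For small fixed $\alpha$, large $m$ and $n\ge\log m$, both hold to within a constant factor of the limit for estimating all the rotations. The failure on planar scenes seen in [6] is a property of a relaxation that ignores orientation.

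We have not optimized the constants or the power of $\alpha$, and we have not evaluated the certificate numerically. Theorem 2 limits estimation and does not assert that $(\mathrm{SDP}_+)$ stops being exact below the threshold. For long sequences with only local overlap, $\alpha$ and $\kappa$ decrease with the length, and we make no claim of optimality there.
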